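# A Square-Root Law for Subgroup Recovery in Federated Online Learning with Finitely Many States per Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated online learning with a fusion penalty summarizes the past of each data source by one of a few fitted coefficient vectors. We ask how much evidence about subgroup membership such a summary can accumulate. We study $K$ sources in two subgroups, each receiving $b$ batches. A source keeps one of $S$ states between batches, and the server has unlimited memory but recognizes a source only by its state. For linear regression with a common design, this covers the estimator of Li et al. (2025), computed by any solver that treats sources symmetrically, as long as it has at most $S$ distinct fitted vectors. We reduce these procedures to finite-state tests on one stream. We then prove that every such test has total error at least $\exp(-C\sqrt{Sb})$ whenever the two batch distributions have finite Kullback–Leibler divergences.

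For Gaussian regression with known subgroup coefficients, we obtain matching rates. When batches are sufficiently informative relative to their number, $b\to\infty$ batches are worth four offline batches if $S=2$, $\sqrt b$ if $S=3$, and order $\sqrt{Sb}$ if $3\le S=o(b)$. When the signal per batch is fixed and the subgroups have comparable sizes, exact recovery takes $\exp\{\Theta((\log\log K)^2)\}$ batches with three states and $(\log K)^{2+o(1)}$ with any fixed larger number. Offline, order $\log K$ suffices.

## 1. Introduction

Federated learning fits models to data held by many sources without pooling the raw records. When the records arrive in batches, each source must also compress its own past. Li, Chen, Ma and Fang (2025) address both requirements with a federated online learning (FOL) estimator. It replaces old batches by a quadratic function centered at the previous estimate, and it discovers subgroups of sources through a pairwise fusion penalty. They show that an oracle estimator, which has the true subgroups and the offline convergence rate, is a local minimizer with probability tending to one.

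Their separation condition is imposed at every batch, including the first. The natural improvement would require separation only relative to the cumulative sample, so that later batches could repair early assignments. Offline, this is possible. If the means of two Gaussian subgroups are $\tau$ noise units apart in each batch, the threshold for classifying all $K$ sources is $b\tau^2=8\log K$.

Fusion obstructs this improvement. Two sources that receive the same fitted vector enter the next batch with the same record of their past responses, however strong or weak their evidence was. If there are at most $S$ fitted vectors, each source behaves like an automaton with $S$ states.

We make this observation precise and determine its cost. The table shows the resulting thresholds for exact recovery in Gaussian regression, with two subgroups of comparable size, known subgroup coefficients and $bS=K^{o(1)}$. Corollary 1 gives the ranges of $b$ for the middle column.

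| States per source | Required $\tau^2$, informative batches | Required $b$, fixed $\tau$ and $S$ |
|---|---|---|
| $2$ | $2\log K$ | no $b=K^{o(1)}$ suffices |
| $3$ | $8\log K/\sqrt b$ | $\exp\{(1+o(1))(\log\log K)^2/(2\tau^2)\}$ |
| $S\ge4$ | order $\log K/\sqrt{Sb}$ | $(\log K)^{2+o(1)}$ |
| unrestricted | $8\log K/b$ | $8\log K/\tau^2$ |

In this setting, a method that always fuses to the correct number of subgroups gains at most a factor of four over the first batch. For $\tau\ge1$, matching the offline requirement up to a constant takes order $b$ fitted vectors, although there are only two subgroups.

## 2. Literature Review

### 2.1 Federated Learning and Subgroup Analysis

The FOL estimator combines the renewable estimation of Luo and Song (2020) with the concave fusion of Ma and Huang (2017). Gao et al. (2026) improve the renewable lasso by retaining gradient information, but do not consider subgroups. Offline thresholds for exact clustering are due to Ndaoud (2022) and Chen and Yang (2021).

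Dudeja and Hsu (2024), Wu et al. (2026) and Pensia et al. (2027) prove statistical lower bounds under a budget on total memory. We instead restrict the number of distinguishable source summaries and leave the server's memory unlimited.

### 2.2 Online Learning with Finite Memory

Our single-stream problem is classical, and is also known as detection in a tandem network. Berg et al. (2024) give a survey. Cover (1969) and Koplowitz (1975) showed that a few states suffice for consistency, using tests based on runs. Cover, Freedman and Hellman (1976) established the likelihood-ratio structure of optimal finite-horizon rules.

The closest rate results are those of Tay, Tsitsiklis and Win (2008), who treat one-bit messages. They prove subexponential decay of the error and, under finite divergences, a lower bound $\exp(-cb^d)$ for every $d>1/2$. The two-state Gaussian order $\exp(-c\sqrt{\log b})$ also belongs to this literature, and Theorem 3 only supplies a version uniform in $\tau$. To our knowledge, the bound for every $S$ in Theorem 2 and the rates for $S\ge3$ in Theorems 4 and 5 are new.

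Our constructions adapt the run tests above and the nested AND–OR tests used for the coin problem (Brody and Verbin 2010, Steinberger 2013). Wang (2025) uses a potential function to obtain a related square-root tradeoff for worst-case deterministic counting. The time reversal in Lemma 1 is a form of Siegmund's (1976) duality.

## 3. Methodology

### 3.1 Data and Model

Source $k\in[K]$ has a label $g_k\in\{0,1\}$, and $K_g$ sources have label $g$. At time $u\in[b]$, source $k$ receives a batch with law $P_{g_k}$. Our main example is

$$\mathbf y_u^{(k)}=\mathbf X_u^{(k)}\boldsymbol\xi_{g_k}+N(0,\mathbf I_n),\qquad \boldsymbol\xi_0,\boldsymbol\xi_1\in\mathbb R^p. \tag{1}$$

In this model the FOL objective at batch $u$ is

$$\sum_k \ell_u^{(k)}(\boldsymbol\beta^{(k)})+\sum_{k,j}\rho(|\beta_j^{(k)}|,\lambda_{1,u})+\sum_{k<l}\rho(\|\boldsymbol\beta^{(k)}-\boldsymbol\beta^{(l)}\|,\lambda_{2,u}), \tag{2}$$

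where $\rho$ is the minimax concave penalty and

$$\ell_u^{(k)}(\boldsymbol\beta)=\frac1{2Knu}\Big\{\|\mathbf y_u^{(k)}-\mathbf X_u^{(k)}\boldsymbol\beta\|^2+\sum_{t<u}\|\mathbf X_t^{(k)}(\boldsymbol\beta-\widehat{\boldsymbol\beta}_{u-1}^{(k)})\|^2\Big\}.$$

An **anonymous $S$-state procedure** works as follows. All sources start in the same state. At each batch, the $K$ pairs (current state, new data) reach the server in a fresh uniformly random order, and the server returns a new state in $[S]$ for each pair. The server may know $P_0$ and $P_1$, randomize, and remember everything it has seen. The final states define the estimated partition.

Suppose that all designs in (1) equal one matrix $\mathbf X$. A source then enters (2) only through its previous fitted vector and its new responses. Let the server keep the list of fitted vectors, and let a source's state be its position in that list. Any solver and tuning method whose output is permuted along with the sources gives an anonymous procedure. Our bounds for that procedure apply on the event that the list never exceeds $S$ entries. No limit on dimension or numerical precision is needed.

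For unequal designs we use a different notion. An estimate is **move-stable** if (2) cannot be decreased by giving one source the fitted vector of another. Every global minimizer is move-stable.

### 3.2 Computational Algorithm

For a common design, put $\tau=\|\mathbf X(\boldsymbol\xi_1-\boldsymbol\xi_0)\|$. The statistic

$$Y_u=\tau^{-1}\langle \mathbf y_u-\mathbf X\boldsymbol\xi_0,\ \mathbf X(\boldsymbol\xi_1-\boldsymbol\xi_0)\rangle\sim N(g\tau,1)$$

is sufficient for a source's label $g$. Our positive results use the following rules, run separately at each source.

- **Switching rule (two states).** Set the label to 1 if $Y_u>\tau+z$ and to 0 if $Y_u<-z$. Otherwise keep it.
- **Block rule ($d+2$ states).** Form $r$ blocks of $m$ batches. A block passes if fewer than $d$ of its batches have $Y_u\le c$. Output 1 if some block passes. The state is a counter in $\{0,\dots,d\}$ or an absorbing acceptance state.
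- **Nested rule ($d+3$ states).** Run the block rule $r$ times in succession and output 1 if every run does. The extra state is an absorbing rejection state.

Each output is monotone in every $Y_u$, so the guarantees persist when the two means are at most 0 and at least $\tau$.

## 4. Theoretical Properties

### 4.1 Notations and Definitions

An **$S$-state rule**, with $S\ge2$, processes one stream. It starts from a fixed state and updates $Z_u\in[S]$ by a randomized, time-dependent function of $Z_{u-1}$ and batch $u$. It outputs a label based on $Z_b$. Let $\varepsilon_g$ be its error probability under $P_g$, and define

$$E_S(b)=-\log\inf(\varepsilon_0+\varepsilon_1),$$

with the infimum over all such rules. In the Gaussian model, $E_S(b)$ is nondecreasing in $S$, $b$ and $\tau$. The unrestricted exponent is asymptotically $b\tau^2/8$, so $8E_S(b)/\tau^2$ is the effective number of batches.

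We write $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and $C$ for absolute constants. Finally, let

$$\psi(\theta)=\log\frac{\min(e^\theta,1)}{\int\min(e^\theta dP_0,dP_1)}\ge0,\qquad \Psi=\int_{\mathbb R}\psi(\theta)\,d\theta .$$

### 4.2 Asymptotic Properties

**Condition 1.** Given the labels, all batches are independent. The laws $P_0$ and $P_1$ are mutually absolutely continuous.

**Condition 2.** Model (1) holds with a common design, $\tau>0$, and $\boldsymbol\xi_0,\boldsymbol\xi_1$ known.

**Condition 3.** $K\to\infty$, $\min(K_0,K_1)\asymp K$, and $bS=K^{o(1)}$.

Knowledge of the two coefficient vectors only strengthens the impossibility results. The positive results use it.

**Theorem 1.** Assume Condition 1 and $K\ge2$.

1. For any anonymous $S$-state procedure, with probability at least $1-1/K$, every labeling of the final states misclassifies at least
$$e^{-3}\min(K_0,K_1)\,e^{-E_S(b)}-CS^2b^3\log^2K$$
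sources.

2. Consider (1) with independent fair labels and arbitrary fixed designs satisfying $\|\mathbf X_u^{(k)}(\boldsymbol\xi_1-\boldsymbol\xi_0)\|\le\tau$. Let $\mathcal E$ be the event that, for some positive tuning parameters, some sequence of move-stable estimates ends with the true partition while having at most $S$ fitted vectors at every batch, each with at most $s\ge1$ nonzero entries. Then
$$\Pr(\mathcal E)\le\exp\{CbSs\log(KbSp)-Ke^{-E_S(b)}/6\},$$
where $E_S(b)$ is the Gaussian exponent at separation $\tau$.

Running a good rule separately at each source recovers the partition when $Ke^{-E_S(b)}\to0$. Part 1 shows that, under Condition 3, cooperation cannot improve this requirement to first order. Part 2 gives the same impossibility for source-specific designs when $bSs\log(2p)=K^{o(1)}$, even if the tuning is chosen with knowledge of the truth.

Neither part contradicts Li et al. (2025). Their local minimizer is singled out using the true partition, and it need not be move-stable.

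**Theorem 2.** Under Condition 1, for all $S$ and $b$,
$$E_S(b)\le\sqrt{Sb\,\Psi}.$$
The constant $\Psi$ is finite if both Kullback–Leibler divergences between $P_0$ and $P_1$ are finite. Under Condition 2, $\Psi\le C\tau^4$ for $\tau\ge1$, and $\Psi\le(1+o(1))\tau^4/24$ as $\tau\to\infty$.

The theorem applies to logistic and other generalized linear models with finite divergences. Its proof follows the Bayes risk at all prior odds at once. A new batch helps appreciably only at odds that nearly cancel the likelihood ratio of some state, and there are only $S$ states.

**Theorem 3.** Under Conditions 1–2,
$$E_2(b)\le\tau^2/2+\tau\sqrt{2\log(8b)}+\log16 .$$
As $b\to\infty$, uniformly over $\tau$ bounded away from zero,
$$E_2(b)=(1+o(1))\big(\tau^2/2+\tau\sqrt{2\log b}\big).$$

**Theorem 4.** Assume Conditions 1–2, $b\to\infty$ and $\log b=o(\tau^2)$.

1. If $3\le S=o(b)$, then
$$(1-o(1))\sqrt{(S-2)b}\le 8E_S(b)/\tau^2\le(1+o(1))\sqrt{8Sb/3}.$$
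2. If also $\sqrt b\log\tau=o(\tau^2)$, then $8E_3(b)/\tau^2=(1+o(1))\sqrt b$.

One state beyond the two labels therefore raises the effective number of batches from four to $\sqrt b$. When the signal per batch is fixed, reaching the square-root exponent takes two extra states.

**Theorem 5.** Under Conditions 1–2, fix $\tau$ and let $b\to\infty$. Then

1. $\log E_3(b)=(1+o(1))\tau\sqrt{2\log b}$;
2. $E_S(b)=b^{1/2+o(1)}$ for every fixed $S\ge4$.

Call recovery *possible* if some anonymous $S$-state procedure finds the true partition with probability tending to one. Call it *impossible* if that probability tends to zero for every such procedure.

**Corollary 1.** Assume Conditions 1–3 and fix $\epsilon\in(0,1)$.

1. For $S=2$, recovery is impossible if $\tau^2\le(2-\epsilon)\log K$. It is possible if $\tau^2\ge(2+\epsilon)\log K$ and $b\to\infty$.
2. For $S=3$, $b\to\infty$ and $b\le(\log K)^{1-\epsilon}$, recovery is impossible if $\tau^2\sqrt b\le(8-\epsilon)\log K$. It is possible if $\tau^2\sqrt b\ge(8+\epsilon)\log K$.
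3. For $3\le S=o(b)$ and $Sb\le(\log K)^{2-\epsilon}$, the threshold for $\tau^2$ has order $\log K/\sqrt{Sb}$.
4. For fixed $\tau$ and $S$, the thresholds for $b$ are those in the last column of the table in Section 1.

## 5. Discussion and Conclusions

Fusion pools information across sources, but it discards information about each source's membership. For the procedures studied here, a separation condition based on the cumulative sample is therefore insufficient when the number of fitted vectors stays bounded. The loss disappears if each source retains its running score $\sum_u\mathbf X_u^{(k)\top}\mathbf y_u^{(k)}$, so that fusion affects only the reported estimate.

Theorem 1(1) also applies to any two subgroups among several, because the server can simulate the remaining sources. We do not claim that minimizing (2) attains our upper bounds, which use the rules of Section 3.2. The leading constant in Theorem 4 for $S\ge4$ remains open.

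## Supplementary Material: Proofs

### S1. Proof of Theorem 1

**Part 1.** We extract a single-stream rule from a typical run of the procedure. We may assume $b,S\le K$, since otherwise the bound is negative. Put $\delta=1/b$, $t=CS\log K$ and $\Delta=t/\delta$.

A sum $W$ of independent Bernoulli variables satisfies $\mathbb Ee^{-\delta W}\le\exp\{-(1-e^{-\delta})\mathbb EW\}$. Hence, with probability at least $1-e^{-t}$,
$$\mathbb EW\le e^\delta(W+\Delta). \tag{3}$$

Let $N_u(i,g)$ count the sources with state $i$ and label $g$ after batch $u$. Fix $u$. Condition on the past, the server's randomness, and the list of old states in the new shuffled order. Within each state, the labels are now uniformly arranged.

Consider an auxiliary model in which the labels are independent, with probabilities proportional to $N_{u-1}(i,g)$ in state $i$. The actual model is the auxiliary one conditioned on having the right counts. Each required count is a binomial mode, so this event has probability at least $(K+1)^{-S}$.

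Let $\pi_g(i,y)$ be the auxiliary posterior probability of label $g$ given state $i$ and data $y$. Group the pairs $(i,y)$ into cells according to $\log(\pi_1/\pi_0)$, using intervals of length at most $\delta$ on $[-\log K,\log K]$ and two tails. There are $L\le Cb\log K$ cells. Any two pairs in one cell satisfy
$$\pi_g(i,y)\le e^\delta\pi_g(i',y')+1/K. \tag{4}$$

Let $n_c$ count the sources in cell $c$, and let $n_{cj}$ count those sent to state $j$. Put
$$m_{cg}=\sum_iN_{u-1}(i,g)\,P_g\{(i,Y)\in c\},\qquad m_c=m_{c0}+m_{c1}.$$
Let $\Pi_{jg}$ be the sum of $\pi_g$ over the sources sent to $j$.

In the auxiliary model, $\mathbb En_c=m_c$. Given all the pairs, the assignments are fixed and the labels are independent. Two applications of (3) therefore give
$$m_c\le e^\delta(n_c+\Delta),\qquad \Pi_{jg}\le e^\delta\{N_u(j,g)+\Delta\}$$
for all $c,j,g$. In the actual model, these inequalities fail with probability at most $(K+1)^S(L+2S)e^{-t}\le K^{-2}$.

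For $(i,y)\in c$, define $Q_u(j\mid i,y)=n_{cj}/n_c$, choosing any distribution when $n_c=0$. The ratio $m_{cg}/m_c$ is an average of $\pi_g$ over $c$. By (4),
$$\begin{aligned}\sum_iN_{u-1}(i,g)\int Q_u(j\mid i,y)\,dP_g(y)&\le e^\delta\sum_{c:\,m_c>0}\frac{m_{cg}}{m_c}(n_{cj}+\Delta)\\&\le e^\delta(e^\delta\Pi_{jg}+1+L\Delta)\\&\le e^{3\delta}\{N_u(j,g)+\Delta'\},\end{aligned}$$
where $\Delta'\le CSb^2\log^2K$.

With probability at least $1-1/K$, this holds for every $u$. Fix such an outcome. The kernels $Q_1,\dots,Q_b$ form an $S$-state rule. Let $\mu_{u,g}$ be the law of its state on a fresh stream with label $g$. Induction gives
$$K_g\mu_{u,g}\le e^{3\delta u}\{N_u(\cdot,g)+\nu_{u,g}\},$$
where $\nu_{u,g}\ge0$ has total mass at most $uS\Delta'$.

Suppose that a labeling of the final states misclassifies $M$ sources. The rule with that labeling satisfies $K_0\varepsilon_0+K_1\varepsilon_1\le e^3(M+2bS\Delta')$. Since $\varepsilon_0+\varepsilon_1\ge e^{-E_S(b)}$, Part 1 follows.

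**Part 2.** On $\mathcal E$, list the fitted vectors at batch $u$ as $\mathbf c_{u,1},\dots,\mathbf c_{u,S}$, with repetitions if needed. Let $a_{u,j}$ be the sparsity penalty at $\mathbf c_{u,j}$ plus $\sum_{l=1}^K\rho(\|\mathbf c_{u,j}-\widehat{\boldsymbol\beta}_u^{(l)}\|,\lambda_{2,u})$.

The term $l=k$ vanishes at the fitted vector of source $k$ and is positive at the others. By move-stability, that vector is the unique minimizer of $\ell_u^{(k)}(\mathbf c_{u,j})+a_{u,j}$ among the fitted vectors. Break ties between repetitions by the smallest index. Then all sources follow an $S$-state rule determined by $\omega=(\mathbf c_{u,j},a_{u,j})_{u,j}$, their own designs, and a final labeling. On $\mathcal E$, this rule makes no errors.

Now fix $\omega$ and the labeling. Each batch can be simulated from an $N(g\tau,1)$ observation. Hence the sources err independently, each with probability at least $q=e^{-E_S(b)}/2$.

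Once the supports are fixed, a source's decisions depend on the signs of at most $bS^3$ quadratic polynomials in at most $bS(s+1)$ parameters. By Warren's (1968) bound, $m$ quadratics in $D$ variables have at most $(Cm)^D$ sign patterns, zeros included. Allowing for supports and labelings, the number of error patterns on $2K$ sources is at most $\mathcal N=\exp\{CbSs\log(KbSp)\}$.

We finish by the double-sampling argument of Vapnik and Chervonenkis (1971). The claim is trivial if $Kq<8$. Otherwise, draw an independent copy of each source's label and responses. By Chebyshev's inequality, a rule chosen from the original sample makes at least $Kq/2$ errors on the copies with probability at least $1/2$.

Swap each source with its copy at random. A pattern with at least $Kq/2$ errors has all of them on the copy side with probability at most $2^{-Kq/2}$. Thus $\Pr(\mathcal E)\le2\mathcal N2^{-Kq/2}$. ∎

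### S2. Proof of Theorem 2

Let $p_{u,i}$ and $q_{u,i}$ be the probabilities of $Z_u=i$ under the two labels. Define
$$R_u(\theta)=\sum_i\min(e^\theta p_{u,i},q_{u,i}),\qquad F_u(\theta)=\log\frac{\min(e^\theta,1)}{R_u(\theta)}\ge0.$$
Discard null states and put $l_{u,i}=\log(q_{u,i}/p_{u,i})$. Compressing the old state and the new batch into $Z_{u+1}$ cannot reduce a Bayes risk. Therefore
$$\begin{aligned}R_{u+1}(\theta)&\ge\sum_i\int\min(e^\theta p_{u,i}\,dP_0,\ q_{u,i}\,dP_1)\\&=\sum_i\min(e^\theta p_{u,i},q_{u,i})\,e^{-\psi(\theta-l_{u,i})}\\&\ge R_u(\theta)\exp\Big\{-\sum_i\psi(\theta-l_{u,i})\Big\}.\end{aligned}$$
Take logarithms and integrate over $\theta$. Since $F_0=0$, we obtain $\int F_b\le Sb\Psi$.

On the other hand, $R_b(\theta)\le\max(e^\theta,1)R_b(0)$, so $F_b(\theta)\ge(F_b(0)-|\theta|)_+$. Hence $F_b(0)^2\le\int F_b\le Sb\Psi$. The main bound follows because $\varepsilon_0+\varepsilon_1\ge R_b(0)=e^{-F_b(0)}$.

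Let $\mathcal L=\log(dP_1/dP_0)$. For $\theta\ge0$,
$$e^{-\psi(\theta)}=\mathbb E_1\min(e^{\theta-\mathcal L},1)\ge\max\{e^{-\psi(0)},\ P_1(\mathcal L\le\theta)\}.$$
Thus $\psi(\theta)\le e^{\psi(\theta)}-1\le e^{\psi(0)}P_1(\mathcal L>\theta)$. This is integrable when $\mathbb E_1\mathcal L<\infty$. Negative $\theta$ is treated by exchanging the labels.

In the Gaussian case, $\psi$ is even and $P_1(\mathcal L\le\theta)=\Phi(\theta/\tau-\tau/2)$. Hence
$$\Psi\le2\tau\int_{-\tau/2}^\infty-\log\Phi(v)\,dv.$$
Both stated bounds follow from $-\log\Phi(-v)\sim v^2/2$ as $v\to\infty$. ∎

### S3. Reversing Time

From here on, $P_g=N(g\tau,1)$.

**Lemma 1.** For every $S$-state rule there are $\{0,1\}$-valued tests $T_{u,j}$ of $Y_1,\dots,Y_u$, for $j\in[S-1]$, with the following properties.

- Each $T_{0,j}$ is constant.
- For each fixed value of $Y_u$, the test $T_{u,j}$ equals a constant or some $T_{u-1,j'}$.
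- Some $T_{b,j}$, or a constant test, has total error no larger than that of the rule.

*Proof.* We construct nested tests such that $\widetilde Z_u=\sum_jT_{u,j}$ has a nondecreasing likelihood ratio and is at least as informative as $Z_u$. We use Blackwell's (1953) theorem: for two hypotheses, one experiment can simulate another if its optimal power is at least as large at every size.

By induction, $(\widetilde Z_{u-1},Y_u)$ can simulate $Z_u$. The power curve of $Z_u$ is a concave polygon with at most $S-1$ interior vertices. At the sizes of these vertices, take the most powerful tests based on $(\widetilde Z_{u-1},Y_u)$. They have the form
$$T_{u,j}=\mathbf 1\{l(\widetilde Z_{u-1})+\tau Y_u>c_j\},$$
where $l$ is the nondecreasing log-likelihood ratio. No randomization is needed because $Y_u$ is continuous. Pad the list with constant tests if necessary.

These tests are nested and have the second property. Their sum quantizes a likelihood ratio, so its own likelihood ratio is nondecreasing. Its concave power curve lies above the vertices of that of $Z_u$, hence above the whole curve. This completes the induction. The Bayes test based on $\widetilde Z_b$ gives the third property. ∎

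The final test can be evaluated by reading $Y_b,Y_{b-1},\dots$ in turn. This gives a Markov chain with only $S-1$ live states, which stops with a decision within $b$ steps.

Suppose its total error is at most $1/4$, since otherwise the converse bounds below are trivial. Let $t^*$ be the first step by which it has stopped with probability above $1/2$ under either label. By symmetry, take this label to be 1. Then:

- **(A)** Under $P_1$, the chain decides 1 by step $t^*$ with probability at least $1/4$.
- **(B)** Under $P_0$, it is live after each step $t<t^*$ with probability at least $1/2$.

Put $\Gamma=\exp\{\tau^2/2+\tau\sqrt{2\log(8b)}\}$. Truncating the likelihood ratio at $\Gamma$ gives, for every event $A$ and both labels,
$$P_g(A)\le\Gamma P_{1-g}(A)+1/(8b). \tag{5}$$
Shifting the normal integral gives, for every real $z$,
$$\bar\Phi(z+\tau)\le e^{-\tau z-\tau^2/2}\,\bar\Phi(z). \tag{6}$$

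### S4. Proof of Theorem 3

For $S=2$ there is one live state. Let $A_t$ be the set of observations that cause decision 1 at step $t$. By (A), $\sum_{t\le t^*}P_1(A_t)\ge1/4$. By (5), $\sum_{t\le t^*}P_0(A_t)\ge1/(8\Gamma)$. By (B), $\varepsilon_0\ge1/(16\Gamma)$. This proves the upper bound.

The switching rule with $z>-\tau/2$ errs only if no observation triggers it or the last trigger is wrong. By (6),
$$\varepsilon_g\le\Phi(z)^b+e^{-\tau z-\tau^2/2}.$$
If $\tau\le\log b$, take $z=\sqrt{2(1-\epsilon)\log b}$. The first term is then at most $\exp(-b^{\epsilon+o(1)})$, which is negligible, and we let $\epsilon\downarrow0$.

If $\tau>\log b$, take $z=-\tau/\sqrt b$. Both terms are at most $\exp\{-(1-o(1))\tau^2/2\}$, and $\tau\sqrt{\log b}=o(\tau^2)$. ∎

### S5. Proof of Theorem 4

**Part 1.** The upper bound is Theorem 2. For the lower bound, use the block rule with $c=\tau/2$, $d=S-2$, $r=\lfloor\sqrt{b/d}\rfloor$ and $m=dr$. A batch falls on the wrong side of $c$ with probability at most $q=e^{-\tau^2/8}$. Union bounds give
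$$\varepsilon_1\le(mq)^{dr},\qquad \varepsilon_0\le r\,2^mq^{m-d+1}.$$
Since $r\to\infty$ and $\log b=o(\tau^2)$, both exponents are at least $(1-o(1))\sqrt{db}\,\tau^2/8$.

**Part 2.** Only the upper bound remains. We track the area of the region of attainable error exponents.

Take the tests of Lemma 1 and put $\eta=C\tau^{-2}\log\tau$. To each nonconstant $T_{u,j}$ with errors $(\varepsilon_0,\varepsilon_1)$, associate the *generator*
$$\big(-8\tau^{-2}\log\varepsilon_0-u\eta,\ \ -8\tau^{-2}\log\varepsilon_1-u\eta\big).$$
Let $D_u\subset\mathbb R^2$ consist of all points that lie coordinatewise below a generator or have a nonpositive coordinate. We claim that
$$P\in D_u,\ v\in[0,2]\quad\Longrightarrow\quad P-\big(v^2,(2-v)^2\big)\in D_{u-1}. \tag{7}$$

For $Y_u\in[\tau v/2,\ \tau v/2+1/\tau]$, the test $T_{u,j}$ reduces to one of four earlier tests, counting constants. One of them is used on a set of length at least $1/(4\tau)$. This set has probabilities at least $(C\tau)^{-1}e^{-\tau^2v^2/8}$ and $(C\tau)^{-1}e^{-\tau^2(2-v)^2/8}$ under the two labels. This proves (7) for generators, and the general case follows.

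It now suffices to show that $(h,h)\in D_b$ implies $h\le(1+o(1))\sqrt b$, because $b\eta=o(\sqrt b)$. Assume $h>4$, and let $A_u$ be the area of $D_u\cap(4,h]^2$.

Call a generator at time $u$ *productive* if it lies outside $D_{u-1}$ and both its coordinates exceed 4. Only productive generators add area. Apply (7) to one of them with $v=0$ and $v=2$. The two resulting points must lie below different generators of $D_{u-1}$. Hence the productive generator lies in the bounding box of those two. It equals their coordinatewise minimum plus some $(w_1,w_2)$ with $w_1,w_2>0$.

Applying (7) for all $v$ gives $\sqrt{w_1}+\sqrt{w_2}\le2$. The generator therefore adds area at most $w_1w_2\le1$.

Call a step *double* if both generators are productive. Other steps increase $A_u$ by at most 1. After a double step, the two generators differ by less than 4 in each coordinate. Let $B_u$ be the area of the part of $(4,h]^2$ below their coordinatewise maximum. Then $A_u\le B_u\le A_u+16$.

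For consecutive double steps $u<u'$, we always have $B_{u'}\le B_u+(u'-u)+17$. If $B_{u'}>B_u$, some generator $(x,y)$ at time $u'$ exceeds both generators at time $u$ in one coordinate, say the second. Iterating (7) with $v=2$ gives $(x-4(u'-u),y)\in D_u$, which forces $x\le4(u'-u)$. In that case $B_{u'}\le4(u'-u)h$.

Separating the cases $u'-u\le\sqrt h$ and $u'-u>\sqrt h$, we conclude that
$$B_{u'}\le\max\big\{4h^{3/2},\ B_u+(1+17h^{-1/2})(u'-u)\big\}.$$
At the first double step, $B_u\le u+17$. After the last one, the area grows by at most 1 per step. Therefore
$$(h-4)^2=A_b\le4h^{3/2}+17+(1+17h^{-1/2})b,$$
which gives $h\le(1+o(1))\sqrt b$. ∎

### S6. Proof of Theorem 5

**Upper bounds.** For $S\ge4$, use Theorem 2. For $S=3$, the reversed chain has two live states. By (B), for each $t<t^*$ we can mark a live state that has $P_0$-probability at least $1/4$ after step $t$. At $t=0$, mark the initial state.

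Classify the trajectories in (A) by their stopping step and their last visit to a marked state. There are at most $b^2$ classes. After that visit the trajectory is determined, because only one unmarked live state exists at each step.

Some path from a marked state to decision 1 thus has conditional $P_1$-probability at least $1/(4b^2)$. Write its transitions as events $A_t$ on successive observations. Then
$$\prod_tP_1(A_t)\ge\frac1{4b^2},\qquad \varepsilon_0\ge\frac14\prod_tP_0(A_t).$$
Let $q_t=1-P_1(A_t)$, so that $\sum_tq_t\le\log(4b^2)$. We split the factors into two groups.

- If $\Gamma q_t\le1/4$, then (5) gives $P_0(A_t)\ge\exp\{-2\Gamma q_t-1/(4b)\}$.
- At most $4\Gamma\log(4b^2)$ other factors remain. For each, Cauchy–Schwarz gives $P_0(A_t)\ge e^{-\tau^2}P_1(A_t)^2\ge e^{-\tau^2}(4b^2)^{-2}$.

Multiplying yields $E_3(b)\le C\Gamma\log(2b)\{\tau^2+\log(2b)\}$. Hence $\log E_3(b)\le(1+o(1))\tau\sqrt{2\log b}$.

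**Lower bounds.** Take $d=1$ and $c=\tau-z$, where $\bar\Phi(z)=1/m$. Put
$$\Lambda=e^{\tau z-\tau^2/2}=\exp\{(1+o(1))\tau\sqrt{2\log m}\}.$$
Under $P_1$, a block passes with probability $(1-1/m)^m\ge1/4$. Under $P_0$, (6) gives $P_0(Y\le c)\ge\Lambda/m$, so a block passes with probability at most $e^{-\Lambda}$.

For $S=3$, use the block rule with $m=\lfloor b^{1-\epsilon}\rfloor$ and $r=\lceil\Lambda\rceil=b^{o(1)}$. Its total error is at most $(3/4)^r+re^{-\Lambda}$.

For $S\ge4$, use the nested rule with $m=\lfloor b^{2\epsilon}\rfloor$ and $r=\lfloor b^{1/2-\epsilon}\rfloor$. Its total error is at most $r(3/4)^r+(re^{-\Lambda})^r$. This is $e^{-\Omega(r)}$ because $\Lambda\gg\log b$.

Letting $\epsilon\downarrow0$ proves both claims. ∎

### S7. Proof of Corollary 1

Fix $\gamma>0$. Under Condition 3, Theorem 1(1) makes recovery impossible if $E_S(b)\le(1-\gamma)\log K$. A union bound over separate rules makes it possible if $E_S(b)\ge(1+\gamma)\log K$. By monotonicity in $\tau$ and $b$, it suffices to evaluate $E_S(b)$ at the stated boundaries.

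Part 1 follows from Theorem 3, since $\log b=o(\log K)$. In Parts 2 and 3, the restrictions on $b$ and $S$ imply the hypotheses of Theorem 4 at those boundaries. Part 4 follows from Theorems 3 and 5. ∎
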